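# Limits of Partially Separable Penalties in Exact Augmented Lagrangian Duality for Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalizing a norm of the constraint residual closes the duality gap of a rational mixed integer linear program (MIP) with a finite penalty coefficient, but it ties together the blocks that Lagrangian relaxation would separate. We determine how much of this interaction can be avoided. We consider $N$ bounded blocks and bounded Borel penalties that vanish on the feasible set and are sums of terms involving at most $k$ blocks each. The terms may be nonconvex, discontinuous and tailored to the instance. We construct an MIP with one coupling equation on which, for $2\le k<N$ and all $\rho$ above an absolute constant, the optimal duality gap over such penalties with values in $[0,\rho]$ is
$$\Theta\left(\frac{1}{\rho\,N^2\log^2\frac{N}{N-k}}\right).$$
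On this instance, therefore, an exact nonnegative penalty needs a term that involves every block. We also characterize the coupling matrices for which exact nonnegative penalties with a prescribed interaction pattern always exist. Finally, for penalties that may change sign, we show that terms with $\lceil N/2\rceil$ blocks always suffice for exactness and are necessary in the worst case.

**Keywords** mixed integer linear programming; augmented Lagrangian duality; exact penalty; decomposition; lower bounds

## 1 Introduction

This paper concerns the block-structured mixed integer linear program (MIP)
$$z^{\rm IP}:=\min\Big\{c^\top x \;\Big|\; Ax=\sum_{i=1}^N A_ix_i=b,\ \ x\in X:=X_1\times\dots\times X_N\Big\}\tag{1}$$
and augmented Lagrangian duals (ALDs) of the form
$$z_\rho^{\rm LD+}(\Psi):=\sup_{\lambda}\ \inf_{x\in X}\ \{c^\top x+\lambda^\top(b-Ax)+\rho\Psi(x)\},\tag{2}$$
where $\rho>0$ and $\Psi$ vanishes on the feasible set of (1). The usual choice is $\Psi(x)=\psi(b-Ax)$ for an augmenting function $\psi$. Without the last term, the inner problem splits into $N$ independent problems, but there is in general a duality gap.

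Boland and Eberhard [4] showed that, for a class of convex augmenting functions, the gap tends to zero as $\rho\to\infty$. Feizollahi, Ahmed and Sun [7] proved that every norm is *exact* for rational MIPs, that is, it closes the gap with a finite $\rho$. They also showed that the squared Euclidean norm, although exact for pure integer programs, can fail in the presence of continuous variables. Exactness of norms has since been extended to classes of quadratic, convex and nonconvex problems [10, 3, 14]. The authors of [7] identify the loss of separability as the main drawback of ALD, and leave its decomposition as a question for future work.

The two standard penalties differ sharply in this respect. A squared Euclidean norm is a sum of terms with at most two blocks each, whereas the absolute value of one dense row involves all blocks at once. It is natural to look for an exact penalty between these extremes, that is, a *partially separable* one in the sense of [9]. The counterexample in [7] does not exclude this. Neither does the classical principle that exactness generally requires nondifferentiability [2], because the terms may be nonsmooth.

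There are positive results for special coupling structures. Cifuentes, Dey and Xu [5] close the gap with separable redundant equations when copies of binary variables are linked along a tree. Zhang and Jiang [17] use separable nonlinear terms for the nonanticipativity constraints of two-stage problems with mixed integer variables. Other methods introduce share or copy variables that link the blocks; see [13] for convex problems and [16] for MIPs.

The closest negative results that we know of concern specific families of functions. These are the quadratic example of [7], a cyclic binary example for the equations of [5], and the lower bounds of Angulo and Dey [1] on the number of such equations. Our lower bounds apply to all bounded Borel functions with a given interaction pattern.

Throughout, the sets $X_i$ are bounded and $\Psi$ is a Borel function normalized by $|\Psi|\le1$. We call $\Psi$ *$k$-local* if it is a sum of terms that each involve at most $k$ blocks. We prove the following.

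1. For each $N\ge3$ there is an MIP with one coupling equation on which a norm is exact but no nonnegative $(N-1)$-local penalty is. For $2\le k<N$ and $\rho$ above an absolute constant, we determine the best gap of a nonnegative $k$-local penalty on this instance up to absolute constants. It has order $1/(\rho k^2)$ for $k\le N/2$, and order $1/(\rho N^2\log^2N)$ for $k=N-1$ (Theorem 1).
2. All problems with a given coupling matrix have exact nonnegative $k$-local penalties if and only if the row space is spanned by vectors that each meet at most $k$ blocks. Otherwise, on some instance, no such penalty improves on the rate $1/\rho$ of the quadratic penalty (Theorem 2).
3. Suppose that all terms may share additional linking variables, and that the penalty has a polyhedral zero set in the sense of Definition 3. Then exactly $\lceil N/k\rceil-1$ continuous linking variables are needed on the instance of item 1, however many integer ones are used (Theorem 3).
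4. Suppose that $\Psi$ may change sign, which covers dualizing redundant nonlinear equations with finite multipliers. Then every $N$-block problem has an exact $k$-local penalty if and only if $k\ge N/2$ (Theorem 4).

Items 2 and 4 are proved for arbitrary interaction patterns. Section 2 contains definitions and three elementary lemmas. Section 3 proves item 1, Section 4 proves items 2 and 3, and Section 5 proves item 4.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$, and let $e_j$ be the $j$th unit vector. For $S\subseteq[N]$, let $x_S=(x_i)_{i\in S}$, $S^c=[N]\setminus S$ and $A_Sx_S=\sum_{i\in S}A_ix_i$. Logarithms are natural. A *sign* is a variable $\sigma\in\{-1,1\}$, represented by the binary variable $(1+\sigma)/2$.

**Assumption 1** Each $X_i$ is the set of mixed integer points of a rational polytope. The data $A,b,c$ are rational, and the feasible set $F$ of (1) is nonempty.

### 2.1 Local Penalties

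**Definition 1** (Locality). Let $\mathcal H$ be a nonempty family of subsets of $[N]$. A function $f$ on a product of $N$ sets is *$\mathcal H$-local* if $f(x)=\sum_{S\in\mathcal H}f_S(x_S)$ for some functions $f_S$. It is *$k$-local* if this holds for the family of all sets with at most $k$ elements.

**Definition 2** (Penalty). A *signed penalty* is a Borel function $\Psi:X\to[-1,1]$ that vanishes on $F$. A *penalty* is a nonnegative signed penalty. In both cases we put
$$\operatorname{gap}_\rho(\Psi):=z^{\rm IP}-z^{\rm LD+}_\rho(\Psi)\ge0,$$
and call $\Psi$ *exact* if $\operatorname{gap}_\rho(\Psi)=0$ for some finite $\rho>0$.

The bound $|\Psi|\le1$ only fixes the scale of $\rho$. A penalty may depend on all data of the instance, and it need not be a function of $b-Ax$.

**Proposition 1** [7, Proposition 8, with zero multiplier] *Under Assumption 1, for every norm there is a finite $\kappa\ge0$ such that $c^\top x+\kappa\|b-Ax\|\ge z^{\rm IP}$ for all $x\in X$.*

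*Remark 1* Let $M>0$ bound $\|b-Ax\|_2^2$ on $X$. The penalty $\Psi=\|b-Ax\|_2^2/M$ is 2-local. Since $\rho s^2/M\ge\kappa s-\kappa^2M/(4\rho)$, Proposition 1 gives $\operatorname{gap}_\rho(\Psi)\le\kappa^2M/(4\rho)$. So the rate $1/\rho$ is always available with pairwise terms.

### 2.2 Averaging

**Lemma 1** *A bounded Borel $\mathcal H$-local function $f$ has a representation with Borel terms such that $\sum_S\|f_S\|_\infty\le3^N\|f\|_\infty$.*

*Proof* Fix a point $x^0$. For $U\subseteq[N]$ put
$$f^U(x)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(x_{U'},x^0_{[N]\setminus U'}).$$
Möbius inversion gives $f=\sum_Uf^U$, and $\|f^U\|_\infty\le2^{|U|}\|f\|_\infty$. The map $f\mapsto f^U$ is linear and annihilates any function that is independent of some block in $U$. Hence $f^U=0$ unless $U$ is contained in a member of $\mathcal H$. Assign each remaining $U$ to one such member. □

We always use such a representation, and extend each term by zero outside its domain. The next lemma is the easy direction of the primal characterization in [7, Theorem 1].

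**Lemma 2** *If $\xi$ is a random point of $X$ with $\mathbb E[A\xi]=b$, then*
$$\operatorname{gap}_\rho(\Psi)\ge z^{\rm IP}-\mathbb E[c^\top\xi]-\rho\,\mathbb E\Psi(\xi).$$

*Proof* For every $\lambda$, the infimum in (2) is at most the expected value at $\xi$, and the multiplier term has mean zero. □

A random vector is *smooth on* a subspace $L$ if it has a compactly supported $C^\infty$ density with respect to Lebesgue measure on $L$. If $L=\{0\}$, it is the zero vector.

**Lemma 3** *Let $V$ be smooth on $L$. Let $g$ be a bounded Borel function that is invariant under translation by a subspace $M$, and let $d_1,\dots,d_s\in L+M$. Then*
$$\theta\mapsto\mathbb E\,g\Big(V+\sum_a\theta_ad_a\Big)$$
*is $C^\infty$. Its derivatives of order at most two are bounded by $C\|g\|_\infty$, where $C$ does not depend on $g$.*

*Proof* Write $d_a=l_a+m_a$ with $l_a\in L$ and $m_a\in M$. If $\varphi$ is the density of $V$, the function equals $\int_Lg(v)\,\varphi(v-\sum_a\theta_al_a)\,dv$. Differentiate under the integral. □

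## 3 Duality Gap with Local Penalties

In this section $1\le k\le N-1$, and we write
$$r:=N-k,\qquad T:=\log\frac{N}{N-k},\qquad u(t):=\sum_{i=1}^Nt_i .$$
Note that $k/N\le T\le e^Tk/N$. The letters $C$ and $\gamma$, with or without subscripts, denote positive absolute constants.

### 3.1 An MIP with One Coupling Equation

*Example 1* Block $i$ consists of a sign $\sigma_i$, a variable $t_i\in[-1,1]$ and their product $y_i=\sigma_it_i$. The product is enforced by $|y_i-t_i|\le1-\sigma_i$ and $|y_i+t_i|\le1+\sigma_i$. The problem is
$$\min\ \frac1N\sum_{i=1}^Ny_i\qquad\text{s.t.}\qquad Ax:=u(t)+N\sum_{i=1}^N(\sigma_i-\sigma_N)=0.\tag{3}$$

If the signs are not all equal, then $|\sum_i(\sigma_i-\sigma_N)|\ge2$, and so $|Ax|\ge N$. Let $x^\sigma(t)$ be the point with continuous part $t$ and all signs equal to $\sigma$. It has cost $\sigma u(t)/N$ and satisfies $Ax^\sigma(t)=u(t)$. Thus $F$ consists of the points $x^{\pm1}(t)$ with $u(t)=0$, and $z^{\rm IP}=0$. Moreover,
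$$c^\top x+\min\{1,|Ax|/N\}\ge0\qquad\text{for all }x\in X.\tag{4}$$
So a norm is exact, and there is an $N$-local penalty that is exact at $\rho=1$.

As in [7, Example 1], two integer assignments call for opposite multipliers. The new feature is that each of them has a whole hyperplane section of optimal solutions, on which any penalty must vanish.

### 3.2 Lower Bound

We show that a local function cannot rise quickly from this hyperplane. The proof combines the Efron–Stein decomposition [6] with the convolution proof of Bernstein's inequality.

**Proposition 2** *Let $f:[-1,1]^N\to[0,1]$ be Borel and $k$-local, and suppose that $f(t)=0$ whenever $u(t)=0$. For every $\delta$ with $|\delta|\le1/(C_1T)$, there is a point $t$ with $u(t)=\delta$ and $f(t)\le C_1T^2\delta^2$.*

*Proof* **Case 1: $k\ge N/2$.** Put $\Lambda=\log(eN/r)=1+T$, $p=\lceil4\Lambda\rceil$ and $B=ep$. Since $\log2\le T\le\log N$, we have $B\le CT$ and $B\le C\sqrt N$.

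Let $\varphi$ be the density of a sum of $p$ independent uniform variables on $[-1/p,1/p]$. It is continuous, even, log-concave and supported on $[-1,1]$. Its Fourier transform satisfies $|\hat\varphi(\tau)|\le(p/|\tau|)^p$.

Let $t_1,\dots,t_N$ be independent with density $\varphi$, and let $g$ be the density of $u(t)$. Then $g$ is even and log-concave, so it is largest at $0$. The variance of $u(t)$ is at most $N$, so Chebyshev's inequality gives $g(0)\ge3/(16\sqrt N)$. Define
$$G(v):=\int_{u(t)=v}f(t)\prod_{i=1}^N\varphi(t_i),$$
where the slice is parametrized by any $N-1$ coordinates. All choices give the same measure. We have $0\le G\le g$ and $G(0)=0$.

The function $G$ is continuous. Indeed, each term of $f$ omits some coordinate $j$. If we parametrize by the other coordinates, $v$ enters the integral of that term only through the continuous factor $\varphi(v-\sum_{i\ne j}t_i)$.

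Next we bound $\hat G(\tau)=\mathbb E[f(t)e^{-\mathrm i\tau u(t)}]$. Put $a=\hat\varphi(\tau)\in[-1,1]$ and $h_j=e^{-\mathrm i\tau t_j}-a$. The $h_j$ are independent, with mean zero and $\mathbb E|h_j|^2=1-a^2$. Hence the summands of
$$e^{-\mathrm i\tau u(t)}=\sum_{U\subseteq[N]}a^{N-|U|}\prod_{j\in U}h_j$$
are orthogonal. Those with $|U|>k$ are orthogonal to every term of $f$. By the Cauchy–Schwarz inequality,
$$|\hat G(\tau)|^2\le\sum_{|U|\le k}a^{2(N-|U|)}(1-a^2)^{|U|}=\mathbb P[\operatorname{Bin}(N,a^2)\ge r]\le\binom Nra^{2r}\le e^{\Lambda r}a^{2r}.$$
For $|\tau|\ge B$ we have $|a|\le e^{-p}(B/|\tau|)^p\le e^{-4\Lambda}(B/\tau)^4$. Since $e^{\Lambda r}\ge\binom Nr\ge N$, it follows that
$$|\hat G(\tau)|\le e^{-\Lambda r}(B/\tau)^4\le N^{-1}(B/\tau)^4\qquad\text{for }|\tau|\ge B.\tag{5}$$
By Fourier inversion, $G$ is twice continuously differentiable.

Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$, and let $\chi_B(v)=B\chi(Bv)$. Split $G$ into $G*\chi_B$ and $G-G*\chi_B$. Using $|G|\le g(0)$ for the first part and (5) for the second, we get
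$$\|G''\|_\infty\le B^2\|\chi''\|_1\,g(0)+\frac1{2\pi}\int_{|\tau|\ge B}\tau^2|\hat G(\tau)|\,d\tau\le CB^2g(0)+\frac{B^3}{\pi N}\le C_0T^2g(0).$$
The last step uses $B/N\le C/\sqrt N$ and the lower bound on $g(0)$.

This estimate did not use $G(0)=0$. It therefore also applies to $f\equiv1$, and gives $\|g''\|_\infty\le C_0T^2g(0)$. Now $G$ has a minimum at $0$ and $g$ has a maximum there. For $|\delta|\le1/(\sqrt{C_0}\,T)$, Taylor's theorem yields
$$G(\delta)\le\tfrac12C_0T^2\delta^2g(0),\qquad g(\delta)\ge\tfrac12g(0).$$
The ratio $G(\delta)/g(\delta)$ is an average of $f$ over the slice $u(t)=\delta$. So some point of that slice has $f(t)\le C_0T^2\delta^2$.

**Case 2: $k<N/2$.** Let $q=\lfloor N/(2k)\rfloor$, so that $1/q\le4k/N\le4T$. Form $2k$ disjoint groups of $q$ coordinates. Give all coordinates in group $j$ a common value $s_j$, and set the remaining coordinates to zero. Then $f$ becomes a $k$-local function of $s\in[-1,1]^{2k}$, and $u(t)=q\sum_js_j$. Apply Case 1 to this function with $\delta/q$ in place of $\delta$. For $|\delta|\le q/C$ we obtain a point with $u(t)=\delta$ and $f(t)\le C\delta^2/q^2\le16CT^2\delta^2$. This range includes all $|\delta|\le1/(4CT)$. □

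### 3.3 A Matching Construction

A polynomial of degree $k$ in $u(t)$ is $k$-local, and it will match Proposition 2 when $T$ is bounded. When $k$ is close to $N$, we need to gain a further logarithmic factor. For this we multiply $1-\cos(\tau u(t))$ by a factor that makes the product local and is positive for most $\tau$. Three lemmas provide this factor. The first is a standard duality argument.

**Lemma 4** *For all integers $n,r\ge1$ there is a function $h:\{-1,1\}^n\to[-1,1]$ whose multilinear expansion has no monomial of degree less than $r$, and which equals $1$ on*
$$Y:=\Big\{\eta:\ \Big|\sum_l\eta_l\Big|\ge4\sqrt{rn}\Big\}.$$

*Proof* Use the uniform distribution on $\{-1,1\}^n$. Hoeffding's inequality gives $\mathbb P(Y)\le2e^{-8r}$. For a polynomial $P$ of degree at most $r$, Bonami's lemma [15, Ch. 9] states that $\|P\|_4\le3^{r/2}\|P\|_2$. By Hölder's inequality, this implies $\|P\|_2\le3^r\|P\|_1$. Hence
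$$\mathbb E[|P|1_Y]\le\sqrt2\,e^{-4r}3^r\|P\|_1\le\tfrac12\|P\|_1,$$
and so $|\mathbb E[P1_Y]|\le\mathbb E[|P|1_{Y^c}]$. By the Hahn–Banach theorem, there is a function $h_0$ with $|h_0|\le1$ and $\mathbb E[P1_Y]=\mathbb E[Ph_01_{Y^c}]$ for all such $P$. Take $h=1_Y-h_01_{Y^c}$. □

**Lemma 5** *Suppose that $T>13$, and let $\varepsilon=5e^{-T/4}$. There is a function $R$ of unit complex numbers $\zeta_1,\dots,\zeta_N$, with values in $[-1,1]$, such that:*

*(a) $R$ is a linear combination of monomials $\prod_{i\in I}\zeta_i\prod_{j\in J}\bar\zeta_j$ with $I\cap J=\emptyset$ and $r\le|I|=|J|\le N/4$;*

*(b) $R(\zeta)\ge1/2$ whenever $|N^{-1}\sum_i\zeta_i|\ge\varepsilon$.*

*Proof* Let $n=\lfloor N/4\rfloor\ge N/8$, and take $h$ from Lemma 4. Draw distinct indices $i_1,j_1,\dots,i_n,j_n$ uniformly at random. Given these, draw independent signs $\eta_l$ with means
$$\tfrac12\big(\zeta_{i_l}\bar\zeta_{j_l}+\bar\zeta_{i_l}\zeta_{j_l}\big).$$
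Put $R(\zeta)=\mathbb E\,h(\eta)$. Then $|R|\le1$, and expanding $h$ into monomials gives (a).

Let $\omega=|N^{-1}\sum_i\zeta_i|^2$. If the indices were drawn independently, we would have $\mathbb E\eta_1=\omega$ and $\mathbb E\eta_1\eta_2=\omega^2$. Two independent indices coincide with probability $1/N$, and four contain a repetition with probability at most $6/N$. For distinct indices, therefore,
$$|\mathbb E\eta_1-\omega|\le2/N,\qquad|\mathbb E\eta_1\eta_2-\omega^2|\le12/N.$$
For the mean $\bar\eta$ of the signs, this gives $\mathbb E(\bar\eta-\omega)^2\le1/n+16/N\le24/N$.

Now suppose that $\omega\ge\varepsilon^2=25\sqrt{r/N}$. Since $4\sqrt{r/n}\le\varepsilon^2/2$, the event $\eta\notin Y$ implies $|\bar\eta-\omega|\ge\varepsilon^2/2$. By Chebyshev's inequality, this has probability at most $96/(625r)<1/4$. Hence $R(\zeta)\ge3/4-1/4$. □

**Lemma 6** *Let $t\in[-1,1]^N$, $\ell>0$ and $0<\varepsilon<1$. Put $\mu(z)=N^{-1}\sum_je^{\mathrm izt_j}$. The set $E=\{\tau\in[0,\ell]:|\mu(\tau)|<\varepsilon\}$ has measure*
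$$|E|\le\frac{4\pi\ell^2}{\log(1/\varepsilon)}.$$

*Proof* The entire function $e^{\mathrm iz}\mu(z)$ has modulus at most $1$ on the closed upper half-plane. Its value at $z=\mathrm i\ell$ is real and at least $e^{-2\ell}$. The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values [8, Ch. II]. Since $\log|\mu|\le0$ on the real line,
$$-2\ell\le\frac1\pi\int_{\mathbb R}\frac{\ell\,\log|\mu(\tau)|}{\ell^2+\tau^2}\,d\tau\le-\frac{|E|\log(1/\varepsilon)}{2\pi\ell}.\qquad\square$$

**Proposition 3** *For $2\le k\le N-1$ there is a continuous $k$-local function $f:[-1,1]^N\to[0,1]$ that vanishes when $u(t)=0$ and satisfies*
$$f(t)\ge\gamma\min\{1,T^2u(t)^2\}.$$

*Proof* **Case 1: $T\le13$.** We use the Fejér kernel. Let $n=\lfloor k/2\rfloor+1\ge2$, and write $u(t)/N=\sin\theta$ with $|\theta|\le\pi/2$. Define
$$f(t)=\frac2{n^2}\sum_{j,l=1}^n\sin^2((j-l)\theta)=1-\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2.$$
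This is a polynomial in $\sin\theta$ of degree at most $2(n-1)\le k$, so it is $k$-local. It takes values in $[0,1]$ and vanishes at $\theta=0$.

If $|\theta|\le\pi/(2n)$, the first expression is at least
$$\frac8{\pi^2}\cdot\frac{n^2-1}6\,\theta^2\ge\frac{n^2\theta^2}{\pi^2}.$$
Otherwise $n|\sin\theta|\ge n\sin(\pi/(2n))\ge\sqrt2$, and the second expression is at least $1/2$. Thus $f\ge\pi^{-2}\min\{1,n^2u^2/N^2\}$. This suffices, because $n/N\ge k/(2N)\ge e^{-13}T/2$.

**Case 2: $T>13$.** Take $R$ and $\varepsilon$ from Lemma 5, and let $\ell=T/(2688\pi)$. Define
$$f(t)=\frac1{2\ell}\int_0^\ell\big(1-\cos(\tau u(t))\big)\,R(e^{\mathrm i\tau t_1},\dots,e^{\mathrm i\tau t_N})\,d\tau.\tag{6}$$
This function is continuous, is at most $1$, and vanishes when $u(t)=0$.

To check locality, put $\zeta_j=e^{\mathrm i\tau t_j}$, so that $2\cos(\tau u)=\prod_j\zeta_j+\prod_j\bar\zeta_j$. Consider a monomial of $R$ with index sets $I$ and $J$. It involves at most $N/2\le k$ coordinates. Its product with $\prod_j\zeta_j$ does not involve the coordinates in $J$, and its product with $\prod_j\bar\zeta_j$ does not involve those in $I$. Both products therefore involve at most $N-r=k$ coordinates. Integrating term by term and taking real parts shows that $f$ is $k$-local.

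For the lower bound, fix $t$. Since $T>13$, we have $\log(1/\varepsilon)=T/4-\log5\ge T/8$. Lemma 6 then gives $|E|\le\ell/84$. By Lemma 5, the factor $R$ in (6) is at least $\frac12-\frac32 1_E(\tau)$. Put $m=\min\{1,\ell^2u^2\}$. We have $1-\cos(\tau u)\le2m$ on $[0,\ell]$, and
$$\frac1\ell\int_0^\ell(1-\cos(\tau u))\,d\tau=1-\frac{\sin\ell u}{\ell u}\ge\frac m7 .$$
It follows that
$$2f(t)\ge\frac m{14}-\frac32\cdot\frac{2m}{84}=\frac m{28}.$$
In particular $f\ge0$, and the claimed bound holds. □

### 3.4 The Optimal Gap

**Theorem 1** *There is an absolute constant $C$ such that, in Example 1, for all $2\le k\le N-1$ and $\rho\ge C$,*
$$\frac1{C\rho N^2T^2}\ \le\ \inf_\Psi\ \operatorname{gap}_\rho(\Psi)\ \le\ \frac C{\rho N^2T^2},\qquad T=\log\frac N{N-k},$$
*where the infimum is over all $k$-local penalties. The upper bound holds for a continuous penalty that does not depend on $\rho$. In particular, no $(N-1)$-local penalty is exact.*

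*Proof* Let $\Psi$ be a $k$-local penalty and let $\rho\ge1$. The function
$$f(t)=\tfrac12\big[\Psi(x^{+1}(-t))+\Psi(x^{-1}(t))\big]$$
satisfies the hypotheses of Proposition 2. Put $\delta=1/(2C_1\rho NT^2)$, which is at most $1/(C_1T)$ because $NT\ge1$. Let $t$ be the point given by that proposition.

Both $x^{+1}(-t)$ and $x^{-1}(t)$ have cost $-\delta/N$, and their values of $Ax$ are $-\delta$ and $\delta$. Apply Lemma 2 to the uniform distribution on these two points. This gives
$$\operatorname{gap}_\rho(\Psi)\ge\frac\delta N-\rho C_1T^2\delta^2=\frac1{4C_1\rho N^2T^2}.$$
The gap of a penalty is nonincreasing in $\rho$, so it is positive for every $\rho>0$.

For the upper bound, take $f$ and $\gamma\le1$ from Proposition 3, and let $\bar\sigma=N^{-1}\sum_i\sigma_i$. Then
$$\Psi(x)=\tfrac12\big(f(t)+1-\bar\sigma^2\big)$$
is a continuous $k$-local penalty. Replacing every sign by a majority sign changes the cost by at most $1-|\bar\sigma|\le1-\bar\sigma^2$. Hence $c^\top x\ge-|u|/N-(1-\bar\sigma^2)$. For $\rho\ge2/\gamma$ we obtain
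$$c^\top x+\rho\Psi(x)\ge-\frac{|u|}N+\frac{\rho\gamma}2\min\{1,T^2u^2\}\ge-\frac1{2\rho\gamma N^2T^2}.$$
In the last step, the middle expression is nonnegative if $T|u|\ge1$, since $|u|\le N$. Otherwise we minimize a quadratic in $|u|$. Taking $\lambda=0$ in (2) completes the proof. □

*Remark 2* Raising $k$ from $2$ to $N-1$ improves the constant in the quadratic rate $1/\rho$ by a factor of order $N^2\log^2N$, but leaves the rate unchanged. At $k=N$ the gap is zero already for $\rho=1$, by (4).

## 4 Exact Penalty Representation with Local Terms

### 4.1 A Characterization of the Coupling Matrices

Fix a rational matrix $A=[A_1,\dots,A_N]$ with row space $\mathcal R$. For $S\subseteq[N]$, let $\mathcal R_S$ be the subspace of vectors in $\mathcal R$ that vanish outside the blocks in $S$.

A *problem with coupling matrix $A$* is any problem (1) that satisfies Assumption 1 and whose coupling constraints have the matrix $A$. Its blocks may contain further private variables, which do not appear in these constraints.

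**Theorem 2** *Let $\mathcal H$ be a nonempty family of subsets of $[N]$.*

*(a) If $\sum_{S\in\mathcal H}\mathcal R_S=\mathcal R$, then every problem with coupling matrix $A$ has an exact $\mathcal H$-local penalty.*

*(b) Otherwise there are a problem with coupling matrix $A$ and a constant $C=C(A,\mathcal H)$ such that $\operatorname{gap}_\rho(\Psi)\ge1/(C\rho)$ for all $\mathcal H$-local penalties $\Psi$ and all $\rho\ge1$.*

*Proof* (a) Choose a rational basis of $\mathcal R$ whose elements lie in the subspaces $\mathcal R_S$, $S\in\mathcal H$. Let $\tilde A$ have these vectors as rows, and fix $x^0\in F$. The system $\tilde A(x-x^0)=0$ is equivalent to $Ax=b$, and $\|\tilde A(x-x^0)\|_1$ is $\mathcal H$-local. By Proposition 1, a positive multiple of this function is an exact penalty.

(b) Choose a nonzero rational $d\in\mathcal R$ orthogonal to all $\mathcal R_S$ with $S\in\mathcal H$. Then $Ad\ne0$.

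For $U\subseteq[N]$, let $L_U=\{v\in\ker A:A_Uv_U=0\}$. Choose a rational $w\in\ker A$ that lies in none of those $L_U$ that are proper subspaces of $\ker A$. Scale $w$ so that every nonzero vector $A_Uw_U$ lies outside $\{At:\|t\|_\infty\le1\}$.

Block $i$ has a sign $\sigma_i$ and a continuous vector $t_i$ with $\|t_i\|_\infty\le1$. Its coupled variables and its cost are
$$x_i=t_i+\tfrac12(1+\sigma_i)w_i\qquad\text{and}\qquad\sigma_i(Ad)^\top A_it_i.$$
The products are linearized as in Example 1. Take $b=0$.

Consider a feasible point, and let $U=\{i:\sigma_i=1\}$. Then $At+A_Uw_U=0$. By the scaling of $w$, this forces $A_Uw_U=0$ and $At=0$. By the choice of $w$, we get $L_U=\ker A$. Hence $A_Ut_U=0$ and $A_{U^c}t_{U^c}=0$, so the cost is zero. All points with equal signs and $t\in\ker A$ are feasible. Thus $z^{\rm IP}=0$.

Let $V$ be smooth on $\ker A$ with $\|V\|_\infty\le1/2$, and let $\sigma$ be an independent uniform sign. For $|\delta|\le1/(2\|d\|_\infty)$, let $\xi_\delta$ be the point with all signs equal to $\sigma$ and $t=V-\sigma\delta d$. Its residual has mean zero, and its cost is $-\delta\|Ad\|_2^2$.

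For fixed signs, the term $\Psi_S$ is invariant under translation of $t$ by $M_S:=\{v:v_S=0\}$. Moreover,
$$\ker A+M_S=(\mathcal R\cap M_S^\perp)^\perp=\mathcal R_S^\perp\ni d.$$
By Lemmas 1 and 3, the function $G(\delta)=\mathbb E\Psi(\xi_\delta)$ is smooth, and $|G''|\le2C'$ for a constant $C'$ independent of $\Psi$. Since $G\ge0$ and $G(0)=0$, we have $G(\delta)\le C'\delta^2$. Lemma 2 gives
$$\operatorname{gap}_\rho(\Psi)\ge\delta\|Ad\|_2^2-\rho C'\delta^2.$$
Take $\delta=\|Ad\|_2^2/(2C'\rho)$, after enlarging $C'$ so that this value is admissible for all $\rho\ge1$. □

So if every problem with coupling matrix $A$ has some exact $\mathcal H$-local penalty, then row operations followed by the $\ell_1$ norm already provide one.

### 4.2 Linking Variables

A dense row can be split into sparse rows by introducing share variables, as in [13]. These variables must then be optimized jointly with the blocks. We next determine how many are needed in Example 1.

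**Definition 3** (Linking variables). Let $W\subseteq\mathbb Z^{q'}\times\mathbb R^q$ be a bounded mixed integer linear set. A Borel function $\Psi:X\times W\to[0,1]$ is a *$k$-local penalty with $q$ continuous linking variables* if

- $\Psi(\cdot,w)$ is $k$-local for every $w\in W$, and
- the set $Z=\{(x,w)\in F\times W:\Psi(x,w)=0\}$ is a finite union of polytopes and projects onto $F$.

The infimum in (2) is now taken over $X\times W$.

The set $Z$ is a finite union of polytopes whenever $\Psi$ is continuous and piecewise linear. The number $q'$ of integer linking variables is unrestricted.

**Theorem 3** *Let $1\le k\le N$. Example 1 has an exact $k$-local penalty with $q$ continuous linking variables, in the sense of Definition 3, if and only if $q\ge\lceil N/k\rceil-1$.*

*Proof* For sufficiency we may assume $q=\lceil N/k\rceil-1$. Partition the blocks into $q+1$ groups of size at most $k$, and let $a_j(x)$ be the contribution of group $j$ to $Ax$. The function
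$$\sum_{j=1}^q|a_j(x)-w_j|+\Big|a_{q+1}(x)+\sum_{j=1}^qw_j\Big|$$
is at least $|Ax|$. If $W$ is a large enough box, its minimum over $w$ is zero for each $x\in F$. After normalization it is exact by (4).

For necessity, suppose that $(q+1)k<N$. Fix $\sigma\in\{-1,1\}$ and let $L=\{t\in\mathbb R^N:u(t)=0\}$. All integer variables are constant on each polytope of $Z$. The polytopes on which all signs equal $\sigma$ have projections that cover $L\cap[-1,1]^N$. So one of these projections has dimension $N-1$.

Choose $N$ points of that polytope with affinely independent projections. Their convex hull defines an affine map $t\mapsto w(t)$ on a full-dimensional simplex in $L$, with $\Psi(x^\sigma(t),w(t))=0$. Only the $q$ continuous coordinates of $w(t)$ vary. Let $L'\subseteq L$ be the kernel of the linear part of this map. Its orthogonal complement in $\mathbb R^N$ has dimension at most $q+1$.

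Let $t^0$ lie in the relative interior of the simplex, so that $t^0\in(-1,1)^N$. The function $f(t)=\Psi(x^\sigma(t),w(t^0))$ is $k$-local and nonnegative. It vanishes on a neighborhood of $t^0$ in $t^0+L'$.

Consider the vectors of $(L')^\perp$ with at most $k$ nonzero entries. Their span has a basis consisting of at most $q+1$ of them. Since $(q+1)k<N$, they all vanish in some common coordinate $j$. With $M_S=\{v:v_S=0\}$, this means that
$$e_j\in\big((L')^\perp\cap M_S^\perp\big)^\perp=L'+M_S\qquad\text{whenever }|S|\le k.$$
Let $V$ be smooth on $L'$ with sufficiently small support. By Lemma 3, the function $\delta\mapsto\mathbb Ef(t^0+V-\sigma\delta e_j)$ is smooth near $0$. It is nonnegative and vanishes at $0$, so it is $O(\delta^2)$. The corresponding points have cost $-\delta/N$ and $Ax=-\sigma\delta$.

Mix the distributions obtained for $\sigma=1$ and $\sigma=-1$ with equal weights. Lemma 2, applied on $X\times W$, gives $\operatorname{gap}_\rho(\Psi)\ge\delta/N-\rho\,O(\delta^2)$. For each $\rho$, this is positive when $\delta>0$ is small. □

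## 5 Signed Penalties

Suppose that we add redundant equations $h_a(x)=0$ to (1) and dualize them, where finitely many bounded Borel $\mathcal H$-local functions $h_a$ are used. For any multipliers, the added term is a multiple of an $\mathcal H$-local signed penalty. This covers products of coupling constraints with functions of few blocks, as well as the equations of [1, 5].

Signed penalties can be stronger than nonnegative ones. On the points of Example 1 with equal signs, for instance, the 2-local function $-\sigma_1Ax/N$ cancels the cost, because a single block reveals the correct multiplier.

To obtain a lower bound, we hide the multiplier from every term. We use the replicated secret sharing scheme of Ito, Saito and Nishizeki [12]. The covering condition that appears below is the one known as $Q^{(2)}$ in multiparty computation [11].

### 5.1 An MIP with a Hidden Multiplier

Let $\mathcal H=\{S_1,\dots,S_K\}$ and $D_j=[N]\setminus S_j$. Suppose that no two members of $\mathcal H$ cover $[N]$, that is,
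$$D_j\cap D_l\ne\emptyset\qquad\text{for all }j,l\in[K].\tag{7}$$

*Example 2* Block $i$ has continuous variables $s_i,\bar s_i$ with $|s_i|\le\bar s_i\le K$. For each $j$ with $i\in D_j$, it also has a sign $\sigma_{ij}$, a variable $t_{ij}\in[-1,1]$ and their product $y_{ij}=\sigma_{ij}t_{ij}$. The problem is
$$
\begin{aligned}
\min\quad&\sum_{i=1}^N\bar s_i+\sum_{i\in D_K}y_{iK}\\
\text{s.t.}\quad&\sigma_{ij}=\sigma_{i'j}&&(j\in[K],\ i,i'\in D_j),&&\text{(8a)}\\
&\sum_{i\in D_1}t_{i1}=\sum_{i=1}^Ns_i,&&&&\text{(8b)}\\
&\sum_{i\in D_{j+1}}t_{i,j+1}=\sum_{i\in D_j}y_{ij}&&(1\le j<K).&&\text{(8c)}
\end{aligned}
$$

Write $\sigma_j$ for the common value in (8a), and let $\pi(\sigma)=\sigma_1\cdots\sigma_K$. One can view (8b) and (8c) as a flow through $K$ stages, where stage $j$ multiplies the flow by $\sigma_j$. A feasible point has cost $\sum_i\bar s_i+\pi(\sigma)\sum_is_i\ge0$, so $z^{\rm IP}=0$. The marginal cost of violating (8b) is $\pi(\sigma)$, but the blocks in $S_j$ do not see the factor $\sigma_j$.

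**Proposition 4** *Suppose that (7) holds. There is a constant $C=C(N,\mathcal H)$ such that, in Example 2, $\operatorname{gap}_\rho(\Psi)\ge1/(C\rho)$ for all $\mathcal H$-local signed penalties $\Psi$ and all $\rho\ge1$.*

*Proof* Let $L_j$ be the space of vectors in $\mathbb R^N$ that are supported on $D_j$ and have sum zero. Let $V_j$ and $V_j'$ be smooth on $L_j$, with entries in $[-1/2,1/2]$, and let all these vectors be independent. Fix an index $i_j\in D_j$ for each $j$.

For $J\subseteq[K]$, $\sigma\in\{-1,1\}^K$ and $\theta=(\theta_0,\dots,\theta_K)\in[-1/2,1/2]^{K+1}$, define a random point $x_{J,\sigma}(\theta)\in X$ by
$$\sigma_{ij}=\sigma_j,\qquad t_{\cdot j}=V_j+\theta_je_{i_j},\qquad s=\sum_{j\in J}V_j'+\theta_0e_{i_{\min J}},\qquad\bar s_i=|s_i|.$$
For $J=\emptyset$ we set $s=0$. Put $\Phi_{J,\sigma}(\theta)=\mathbb E\Psi(x_{J,\sigma}(\theta))$. These functions have four properties.

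*(i) Each $\Phi_{J,\sigma}$ is smooth, and its second derivatives are bounded independently of $\Psi$.* Consider the term $\Psi_{S_l}$. For each $j$, choose $i'\in D_j\cap D_l$ by (7), and write $e_{i_j}=(e_{i_j}-e_{i'})+e_{i'}$. The first summand lies in $L_j$. The second moves only block $i'$, on which $\Psi_{S_l}$ does not depend. So Lemma 3 applies to $(V_1,\dots,V_K,V'_{\min J})$, conditionally on the other $V_j'$. If $J=\emptyset$, the last component is omitted. Now sum over $l$ and use Lemma 1.

*(ii) If $\theta_0=0$, then $\sum_{J\subseteq[K]}(-1)^{|J|}\Phi_{J,\sigma}(\theta)=0$.* Adding $l$ to $J$ changes only blocks in $D_l$. Hence the contributions of $\Psi_{S_l}$ cancel in pairs.

*(iii) For all $J$ and $\theta$, $\sum_\sigma\pi(\sigma)\Phi_{J,\sigma}(\theta)=0$.* Flipping $\sigma_l$ changes only blocks in $D_l$ and reverses $\pi(\sigma)$. Again the contributions of $\Psi_{S_l}$ cancel in pairs.

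*(iv) Let $v(\sigma)=(0,\,1,\,\sigma_1,\,\sigma_1\sigma_2,\,\dots,\,\sigma_1\cdots\sigma_{K-1})\in\mathbb R^{K+1}$. For $J\ne\emptyset$,*
$$\partial_{\theta_0}\Phi_{J,\sigma}(0)+v(\sigma)^\top\nabla\Phi_{J,\sigma}(0)=0.$$
Indeed, take $\theta_0=\delta$ and $\theta_j=\delta\sigma_1\cdots\sigma_{j-1}$ for $j\ge1$. Then $x_{J,\sigma}(\theta)$ satisfies (8), so $\Phi_{J,\sigma}(\theta)=0$. Differentiate at $\delta=0$.

Now define
$$\Gamma_J=\sum_\sigma\pi(\sigma)\,v(\sigma)^\top\nabla\Phi_{J,\sigma}(0).$$
By (iv) and (iii), $\Gamma_J=0$ for every $J\ne\emptyset$. The $\theta_0$-entry of $v(\sigma)$ is zero, so (ii) gives $\sum_J(-1)^{|J|}\Gamma_J=0$. Therefore $\Gamma_\emptyset=0$.

Finally, let $\sigma$ be uniform and independent of the vectors above. For $|\delta|\le1/2$, put
$$\xi_\delta=x_{\emptyset,\sigma}\big(-\delta\pi(\sigma)v(\sigma)\big).$$
This point satisfies (8a) and (8c). In (8b) the two sides differ by $\delta\pi(\sigma)$, which has mean zero. The cost is $-\delta\pi(\sigma)^2=-\delta$.

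The function $G(\delta)=\mathbb E\Psi(\xi_\delta)$ satisfies $G(0)=0$, because $\xi_0$ is feasible. Also $G'(0)=-2^{-K}\Gamma_\emptyset=0$. By (i), $|G''|\le C'$ for some $C'\ge2$ independent of $\Psi$. Lemma 2 with $\delta=1/(C'\rho)$ gives
$$\operatorname{gap}_\rho(\Psi)\ge\delta-\tfrac12\rho C'\delta^2=\frac1{2C'\rho}.\qquad\square$$

### 5.2 Exact ALD with Signed Penalties

The converse uses a value function as a nonlinear price between two groups of blocks. This idea is familiar from two-block and two-stage decomposition [16, 17].

**Theorem 4** *Let $\mathcal H$ be a nonempty family of subsets of $[N]$. Every $N$-block problem satisfying Assumption 1 has an exact $\mathcal H$-local signed penalty if and only if $S\cup S'=[N]$ for some $S,S'\in\mathcal H$. In particular, $k$-local signed penalties suffice for all such problems if and only if $k\ge\lceil N/2\rceil$.*

*Proof* Suppose that no two members cover $[N]$. Proposition 4 excludes exactness in Example 2 for $\rho\ge1$. It also does so for $\rho<1$, since $\rho\Psi$ is then itself a signed penalty.

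Conversely, suppose that $S\cup S'=[N]$. With $\kappa$ from Proposition 1, define the continuous functions
$$\nu(y)=\min_{x_S\in\prod_{i\in S}X_i}\{c_S^\top x_S+\kappa\|A_Sx_S-y\|\},\qquad\Psi_0(x)=\nu(b-A_{S^c}x_{S^c})-\nu(A_Sx_S).$$
The function $\Psi_0$ vanishes on $F$. It is $\mathcal H$-local because $S^c\subseteq S'$. For $x\in X$,
$$c^\top x+\Psi_0(x)=\big[c_S^\top x_S-\nu(A_Sx_S)\big]+\big[c_{S^c}^\top x_{S^c}+\nu(b-A_{S^c}x_{S^c})\big].$$
The first bracket is nonnegative by the definition of $\nu$. The second is at least $z^{\rm IP}$ by Proposition 1. Take $\rho=1+\|\Psi_0\|_\infty$ and $\Psi=\Psi_0/\rho$. □

*Remark 3* The separable exact duals of [5, 17] therefore do not extend to general coupling constraints with finite multipliers, even if each redundant equation may contain terms with any number $k<N/2$ of blocks. It matters here that $\Psi$ vanishes on $F$. If only $\Psi\le0$ on $F$ were required, a multiple of the separable function $z^{\rm IP}-c^\top x$ would be trivially exact.

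## 6 Conclusions and final remarks

For pure integer programs, the quadratic penalty is exact [7], so terms with two blocks suffice. For bounded MIPs with $N\ge3$ blocks, we have shown that the worst-case number of blocks in a term of an exact penalty is $N$ if the penalty is nonnegative, and $\lceil N/2\rceil$ if it may change sign. Below these thresholds, some instance has a gap of order at least $1/\rho$, the rate that the quadratic penalty already attains. In this sense, the loss of separability in the exactness theorem of [7] cannot be repaired by a better choice of penalty.

These results concern the form of the relaxation. They do not bound the running time of algorithms that minimize a nonseparable augmented Lagrangian through a sequence of block problems, such as those in [16].

Two questions remain open. The instance in Example 2 has exponential size when $k$ is proportional to $N$, and we have not determined the optimal dependence of the gap on $k$ and $N$ for signed penalties. We also do not know how far the polyhedrality assumption in Theorem 3 can be weakened.

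## References

1. Angulo, G., Dey, S.S.: Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665 (2026)
2. Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming* **9**, 87–99 (1975)
3. Bhardwaj, A., Narayanan, V., Pathapati, A.: Exact augmented Lagrangian duality for mixed integer convex optimization. *SIAM Journal on Optimization* **34**(2) (2024)
4. Boland, N.L., Eberhard, A.C.: On the augmented Lagrangian dual for integer programming. *Mathematical Programming* **150**(2), 491–509 (2015)
5. Cifuentes, D., Dey, S.S., Xu, J.: Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085; preliminary version in IPCO 2025
6. Efron, B., Stein, C.: The jackknife estimate of variance. *Annals of Statistics* **9**(3), 586–596 (1981)
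7. Feizollahi, M.J., Ahmed, S., Sun, A.: Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming* **161**, 365–387 (2017)
8. Garnett, J.B.: *Bounded Analytic Functions*. Academic Press (1981)
9. Griewank, A., Toint, Ph.L.: On the unconstrained optimization of partially separable functions. In: Powell, M.J.D. (ed.) *Nonlinear Optimization 1981*, pp. 301–312. Academic Press (1982)
10. Gu, X., Ahmed, S., Dey, S.S.: Exact augmented Lagrangian duality for mixed integer quadratic programming. *SIAM Journal on Optimization* **30**(1), 781–797 (2020)
11. Hirt, M., Maurer, U.: Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology* **13**(1), 31–60 (2000)
12. Ito, M., Saito, A., Nishizeki, T.: Secret sharing scheme realizing general access structure. In: *Proceedings of IEEE Globecom*, pp. 99–102 (1987)
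13. Konnov, I.V.: Exact penalties for decomposable optimization problems. arXiv:2010.00630 (2020)
14. Lefebvre, H., Schmidt, M.: Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization. Preprint, Optimization Online (2024)
15. O'Donnell, R.: *Analysis of Boolean Functions*. Cambridge University Press (2014)
16. Sun, K., Sun, M., Yin, W.: Decomposition methods for global solutions of mixed-integer linear programs. *SIAM Journal on Optimization* **34**(2) (2024)
17. Zhang, P., Jiang, R.: Generalized dual decomposition. arXiv:2605.14273 (2026)
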